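# Robust Approximation Schemes on Noisy Minor-Free Graphs with Loss Linear in the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an edge-weighted graph becomes $K_h$-minor-free when an unknown set of edges, carrying a $\delta$ fraction of the weight, is removed. We give a randomized algorithm that deletes, in expectation, at most a $2h^2\delta+\epsilon$ fraction of the weight and leaves a graph whose tree-width is bounded in terms of $h$ and $\epsilon$. For graphs close to planar the fraction is $6\delta+\epsilon$. Degrees and weights are unrestricted, and the expected running time is $f(h,\epsilon)$ times a fixed polynomial.

As a consequence, for every maximum constraint satisfaction problem of bounded arity on such noisy instances, we can find an assignment that loses an $O(\delta)+\epsilon$ fraction of the total weight. The linear dependence on $\delta$ is optimal unless NP = RP. The previous guarantee for noisy planar formulas with $m$ clauses and unbounded degree lost $O(\epsilon+\delta\log m\log\log m)$ and took superpolynomial time. We also obtain robust algorithms for weighted Max Independent Set and Min Vertex Cover, and a 7-approximation for edge planarization up to an additive $\epsilon$ fraction of the weight.

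## 1 Introduction

Many NP-hard problems have approximation schemes on planar graphs, and more generally on graphs that exclude a fixed minor. The usual method deletes a small part of the graph so that the rest has bounded tree-width, and then applies dynamic programming [2, 6]. Finding the part to delete relies on the exact structure of the input, so a few arbitrary extra edges can defeat it.

Magen and Moharrami [15] asked for algorithms that survive such noise. They observed that a noisy graph still *has* a good decomposition, and that the Sherali-Adams hierarchy benefits from it without computing it. This lets them estimate the independence number of a noisy minor-free graph, but it does not produce a solution. They also argued that decomposition algorithms are unlikely to be robust, because such algorithms would have to solve something close to the APX-hard problem of planarization.

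We show that this obstacle costs only a constant factor. Let $w(G)$ be the total edge weight of $G$, and let $d(G)$ be the least weight of a set of edges whose removal leaves no $K_h$ minor. Our main result, Theorem 2, is a randomized algorithm that finds an edge set $F$ with

$$\mathsf{E}\,w(F)\le 2h^2\,d(G)+\epsilon\,w(G),\qquad \mathrm{tw}(G-F)\le k(h,\epsilon).$$

The coefficient of $d(G)$ is independent of $\epsilon$, of the size of the graph, and of its degrees. If distance is measured to planar graphs, or to graphs on a fixed surface, the coefficient is 6.

Since the algorithm finds the decomposition itself, it applies to many problems. We derive guarantees for constraint satisfaction of bounded arity, for weighted independent sets and vertex covers, and for planarization. Throughout, the noise consists of edges or constraints and is measured by weight.

**Previous Work:** For *unweighted* Max Independent Set, solutions in noisy planar graphs can be found by the local search of Chan and Har-Peled [4], or by a linear program of Bansal, Reichman and Umboh [3]. Both rely on the fact that deleting few vertices leaves components of bounded size. This is unavailable for constraint satisfaction and for weighted problems, as a star already shows.

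Bansal et al. therefore studied edge deletion to bounded tree-width, for which they gave a bicriteria approximation with factor $O(\log n\log\log n)$. For planar Max $r$-SAT with $m$ clauses and $\delta m$ added clauses, this gives ratio $1+O(\epsilon+\delta\log m\log\log m)$ in time $m^{O(\log\log m)^2/\epsilon}$. The bound is informative only when $\delta$ tends to zero with $m$. To our knowledge it has remained the best bound for unbounded degrees. Gupta et al. [10] obtained guarantees independent of the input size for unweighted vertex deletion, and for edge deletion in graphs of bounded degree.

For fixed $k$, deletion to tree-width $k$ has constant-factor approximations [9], also with weights [19]. Those constants grow with $k$. Here $k$ must be at least of order $1/\epsilon$, so a direct application needs a factor sublinear in $k$, as noted in [3]. Demaine et al. [5] study in general how to edit a graph into a tractable class and lift the solution back. The gap between estimation and search also appears in [18, 16], where Sherali-Adams estimates optima on fractionally tree-width-fragile classes, while solutions are constructed from a decomposition assumed to be computable.

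**Techniques:** We sort the vertices into layers by weighted degree. For a minor-free graph, a cheap deletion ensures that every component formed by the first $j$ layers has at most $K$ vertices in layer $j$ and at most $a$ neighbours in later layers. The number $K$ depends on $\epsilon$, but $a$ does not. For planar graphs $a=2$. Bucketing by weight is familiar from work on fragility [8], and our counting argument follows the protrusion decompositions of Kim et al. [12].

Enforcing the condition for one layer is a uniform labeling problem, which has a 2-approximation due to Kleinberg and Tardos [13]. Gupta et al. [10] use labeling similarly, to cut a graph into pieces with few marked vertices. The difficulty is that the number of layers is unbounded, and the same noisy edge could be charged in each of them.

Two observations prevent this. First, the charge to the noise inside a piece can be capped by the amount $b$ just paid to cut that piece out, and the algorithm knows $b$. Second, a piece has at most $a$ neighbours. By spending $O(a^2b)$ in expectation on minimum cuts between them, we make noise of weight $\nu$ inside the piece permanently irrelevant with probability $\min(1,b/\nu)$, whatever $\nu$ is. Buying an object with probability inversely proportional to its weight goes back to Pitt's vertex cover algorithm, and Włodarczyk [19] applies this idea to protrusions.

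Section 2 contains definitions and two standard tools. Section 3 builds the layering, and Section 4 treats a single layer. Section 5 proves the main result, and Section 6 gives the applications.

## 2 Preliminaries

**Noisy graphs.** Graphs are simple and have positive integer edge weights $w$, written in binary. For a class $\mathcal G$ closed under subgraphs, put
$$d_{\mathcal G}(G)=\min\{w(N): N\subseteq E(G),\ G-N\in\mathcal G\}.$$
Let $\mu(v)$ be the total weight of the edges of $G$ at $v$, so that $\mu(V)=2w(G)$. The function $\mu$ always refers to the original input. Isolated vertices can be set aside, so we assume $\mu\ge1$.

**Tree-width.** A tree decomposition assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and $\mathrm{tw}(G)$ is the least possible width. Taking minors does not increase tree-width.

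**Lemma 1.** *Let $\mathcal B$ be a family of connected vertex sets in a graph of tree-width at most $t$. If $\mathcal B$ has at most $p$ pairwise disjoint members, then some set of at most $(t+1)p$ vertices meets every member.*

*Proof.* The nodes whose bags meet a given member form a subtree, and disjoint subtrees come from disjoint members. For subtrees of a tree, the largest number of disjoint ones equals the least number of nodes meeting them all. Take the union of the bags at these nodes. ∎

**Uniform labeling.** An instance consists of an edge-weighted graph and a set of labels. Each vertex $v$ has a nonempty list of allowed labels $\sigma$, with costs $c(v,\sigma)\ge0$. A labeling pays for the chosen labels and for every edge whose ends receive different labels.

**Lemma 2 (Kleinberg and Tardos [13]).** *Uniform labeling has a deterministic polynomial-time 2-approximation.*

*Proof.* Over probability vectors $x_v$ supported on the allowed labels, minimize
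$$\sum_{v,\sigma}c(v,\sigma)x_{v\sigma}+\tfrac12\sum_{uv}w(uv)\|x_u-x_v\|_1 .$$
For the set $U$ of vertices not yet labeled, let $\Psi(U)$ be this expression restricted to $U$, with the factor $\frac12$ omitted. Initially $\Psi$ is at most twice the optimum.

Choose one of the $p$ labels $\sigma$ and a number $\theta\in(0,1]$ uniformly. Give label $\sigma$ to $S=\{v\in U:x_{v\sigma}\ge\theta\}$, and pay for these labels and for all edges between $S$ and $U\setminus S$. The expected payment is $\Psi(U)/p$. Each vertex enters $S$ with probability $1/p$, so the expected decrease of $\Psi$ is at least $\Psi(U)/p$. Hence one of the at most $p|U|$ choices with $S\neq\emptyset$ pays no more than the decrease. Make that choice and repeat. ∎

## 3 A Layering by Weighted Degree

Fix positive integers $a,K$ and an ordered partition $V_1,\dots,V_\ell$ of $V$, possibly with empty parts. We write $V_{\le j}$ and $V_{>j}$ for the corresponding unions.

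Let $A$ be a subgraph of $G$. A *$j$-component* of $A$ is a component $C$ of $A[V_{\le j}]$. Its *terminals* $T(C)$ are its neighbours in $A$, all of which lie in $V_{>j}$. The $j$-component is *good* if
$$|C\cap V_j|\le K\quad\text{and}\quad |T(C)|\le a .$$
We call $A$ *$j$-tame* if all its $j$-components are good, and *tame* if it is $j$-tame for every $j$. Deleting edges or vertices preserves $j$-tameness.

**Lemma 3.** *A tame graph has a tree decomposition of width less than $K+a$, computable in polynomial time.*

*Proof.* Create a node for each pair $(j,C)$ with $C$ a $j$-component, and give it the bag $(C\cap V_j)\cup T(C)$. Its parent is the node of the $(j+1)$-component containing $C$. Join the roots by a path.

An edge whose lower end lies in $V_j$ is in the bag of the $j$-component of that end. A vertex $v\in V_i$ lies in the bag of its own $i$-component. Every other bag containing $v$ belongs to a node $(j,C)$ with $j<i$ and $v\in T(C)$, and then the parent bag also contains $v$. So the bags containing $v$ form a subtree. ∎

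A *$j$-link* is a path between two distinct vertices of $V_{>j}$ whose interior, possibly empty, lies in $V_{\le j}$. Once the first $j$ layers are tame, they affect later layers only through the pairs that they link.

**Lemma 4.** *Let $A$ and $B$ be spanning subgraphs of $G$, and let $j\ge1$. Suppose that $B$ is tame, that $A$ is $i$-tame for all $i\le j$, and that every pair joined by a $j$-link in $A$ is joined by a $j$-link in $B$. Then $A$ is tame.*

*Proof.* Let $D$ be an $i$-component of $A$ with $i>j$. If $D\subseteq V_{\le j}$, then $D$ is also a $j$-component. It has at most $a$ terminals and no vertex of $V_i$, so it is good.

Otherwise fix $u\in D\cap V_{>j}$, and let $D^*$ be the $i$-component of $B$ containing $u$. Take any $v\in(D\cap V_i)\cup T(D)$. There is a path in $A$ from $u$ to $v$ with all vertices except possibly $v$ in $D$. Its vertices in $V_{>j}$ divide it into $j$-links. Replacing each by a link of $B$ gives a walk in $B$ from $u$ to $v$ with all vertices except possibly $v$ in $V_{\le i}$. Thus $D\cap V_i\subseteq D^*$ and $T(D)\subseteq T(D^*)$, and $D$ is good. ∎

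We need only two properties of the noise-free graphs. For an integer $a\ge1$, call a subgraph-closed class $\mathcal G$ *$a$-separable* if the following hold.

* **(P1)** For every integer $L\ge2$ there is an integer $t$ such that every $P\in\mathcal G$, under any nonnegative vertex weights, has a vertex set $X$ carrying at most a $1/L$ fraction of the weight with $\mathrm{tw}(P-X)\le t$.
* **(P2)** There is an integer $c\ge1$ such that, for every $P\in\mathcal G$ and $Y\subseteq V(P)$, any family of disjoint connected subsets of $V(P)\setminus Y$, each with more than $a$ neighbours in $Y$, has at most $c|Y|$ members.

Property (P1) is fractional tree-width-fragility [8]. DeVos et al. [7] proved that the vertices of a graph excluding a fixed minor can be partitioned into $L$ parts, any $L-1$ of which induce a graph of tree-width bounded in terms of $L$ and the minor. Taking the lightest part gives (P1) for every class excluding a minor.

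### 3.1 The Planar Case

Planar graphs are 2-separable. To check (P2), contract each of $p\ge1$ given sets to a vertex, and keep only these vertices, $Y$, and the edges between the two. The result is a bipartite planar graph, so $3p\le2(p+|Y|)-4$ and $p\le2|Y|$. On a surface of Euler genus $g$ the same count gives $p\le2|Y|+2g\le(2+g)|Y|$. Hence the graphs on any fixed surface are also 2-separable.

The construction below is the same for every $a$, so we give it for a general $a$-separable class. Fix $L\ge2$, take $t$ and $c$ from (P1) and (P2), and put
$$\Gamma=2ac(t+1)L,\qquad K=a(t+1)L\,\Gamma^{L}.$$
Choose $z\in\{0,\dots,L-1\}$ such that the set
$$X_0=\{v:\lfloor\log_\Gamma\mu(v)\rfloor\equiv z \pmod L\}$$
satisfies $\mu(X_0)\le\mu(V)/L$. Define
$$M_j=\Gamma^{z+(j-1)L}\quad(j\ge0),\qquad V_j=\{v:M_{j-1}\le\mu(v)<M_j\}\quad(j\ge1).$$
This layering is computed from the noisy graph alone, and its length $\ell$ is polynomial in the input size. It satisfies
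$$M_j|V_j|\le\Gamma^L\mu(V_j),\qquad \sum_{1\le j<i}M_j\le2M_{i-1}\le\frac{2\mu(v)}{\Gamma}\quad\text{for }v\in V_i\setminus X_0. \tag{1}$$
From now on tameness refers to this layering and these values of $a$ and $K$.

**Theorem 1.** *If $\mathcal G$ is $a$-separable, then there is an edge set $N_0$ such that $G-N_0$ is tame and $w(N_0)\le d_{\mathcal G}(G)+8w(G)/L$.*

*Proof.* Let $P=G-N\in\mathcal G$ with $w(N)=d_{\mathcal G}(G)$. By (P1) there is a set $X_1$ with $\mu(X_1)\le\mu(V)/L$ such that $P_0=P-X_0-X_1$ has tree-width at most $t$. For $j=1,\dots,\ell$ we find $Z_j\subseteq V_j$ such that $P_j=P_{j-1}-Z_j$ is $j$-tame.

Form a graph $R$ from $P_{j-1}[V_{\le j}]$ by contracting each $(j-1)$-component to one node. For $j=1$ nothing is contracted. Then $\mathrm{tw}(R)\le t$. Call a connected set of nodes of $R$ *bad* if the vertex set it represents contains more than $K$ vertices of $V_j$, or has more than $a$ neighbours in $V_{>j}$ in the graph $P_{j-1}$. By (P2), the number of pairwise disjoint bad sets is at most
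$$p_j=|V_j|/K+c\,|V_{>j}\setminus X_0| .$$

Lemma 1 gives a set $Q$ of at most $(t+1)p_j$ nodes meeting all bad sets. Let $Z_j$ consist of the vertices of $V_j$ in $Q$, together with the neighbours in $V_j$ of the contracted nodes in $Q$. Every $(j-1)$-component has at most $a$ neighbours, so $|Z_j|\le a(t+1)p_j$.

A $j$-component of $P_j$ corresponds to a connected set of nodes of $R$. If it avoids $Q$, it is not bad, and so it is good. If it meets $Q$, it consists of a single contracted node. It then has no vertex of $V_j$ and at most $a$ terminals, and again it is good. Thus $P_j$ is $j$-tame.

By (1),
$$\sum_j\mu(Z_j)\le a(t+1)\sum_jM_jp_j\le a(t+1)\Big(\frac{\Gamma^L}{K}+\frac{2c}{\Gamma}\Big)\mu(V)=\frac{2\mu(V)}L .$$
Let $N_0$ consist of $N$ and all edges touching $X_0\cup X_1\cup\bigcup_jZ_j$. The added edges weigh at most $4\mu(V)/L=8w(G)/L$. The graph $G-N_0$ is $P_\ell$ together with isolated vertices, so it is tame. ∎

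### 3.2 From Planar Graphs to Excluded Minors

To apply Theorem 1 more widely, it remains to verify (P2).

**Lemma 5.** *Let $h\ge3$. The $K_h$-minor-free graphs are $(h-2)$-separable. A subgraph-closed class that satisfies (P1) and contains no subdivision of $K_h$ is $(h-1)$-separable.*

*Proof.* Take $P$, $Y$ and a family as in (P2). Start with the edgeless graph $J$ on $Y$ and examine the sets in turn. If the current set has two neighbours in $Y$ that are not adjacent in $J$, join one such pair. Each new edge can be routed through its own set, so $P$ contains a subdivision of $J$.

Suppose that the neighbours in $Y$ of the current set already form a clique in $J$. In the first case there are at least $h-1$ of them, and together with the current set they give a $K_h$ minor. In the second case there are at least $h$, and they give a subdivision of $K_h$. Both are impossible, so every set contributes an edge.

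The graph $J$ contains no subdivision of $K_h$. By Mader's theorem [14] it has at most $c|Y|$ edges, for some $c$ depending only on $h$. ∎

## 4 Taming One Layer

We first show how to make one layer tame at about twice the optimal cost. The obvious labeling formulation has $n^{O(K+a)}$ labels. Discarding weak connections reduces this to a constant times $n$.

**Lemma 6.** *Let $A$ be a spanning subgraph of $G$ that is $i$-tame for all $i<j$. In time $f(a,K,L,\Gamma)$ times a fixed polynomial, one can find $F\subseteq E(A)$ such that $A-F$ is $j$-tame and*
$$w(F)\le2w(Y)+2\mu(V_j)/L$$
*for every $Y\subseteq E(A)$ with $A-Y$ $j$-tame.*

*Proof.* For $u\in V_j$ and $v\in V_{\ge j}\setminus\{u\}$, let $\lambda(u,v)$ be the least weight of an edge set meeting every $(j-1)$-link between $u$ and $v$ in $A$. This is an ordinary minimum cut. Call $v$ a *partner* of $u$ if
$$\lambda(u,v)>\frac{M_{j-1}}{L(K+a)} .$$
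Within $V_j$ this relation is symmetric.

One feasible cut consists of the edge $uv$, if present, and the edges from $u$ to those $(j-1)$-components that have $v$ as a terminal. As $v$ varies, each edge at $u$ is used in at most $a$ of these cuts. Therefore $\sum_v\lambda(u,v)\le a\mu(u)\le aM_j$, and $u$ has at most $\Delta=aL(K+a)\Gamma^L$ partners.

We use labels $(S,T)$ of two kinds.

1. $S\subseteq V_j$ is nonempty, has at most $K$ vertices, and is connected under the partner relation. The set $T\subseteq V_{>j}$ consists of at most $a$ partners of members of $S$.
2. $S=\emptyset$, and $T=T(C)\setminus V_j$ for a $(j-1)$-component $C$ of $A$.

There are at most $\Delta^{O(K+a)}n$ labels, and they are easily listed. Consider uniform labeling on $A[V_{\le j}]$. A vertex of $V_j$ may take $(S,T)$ only if it belongs to $S$, and other vertices may take any label. The cost of $(S,T)$ at a vertex is the weight of its edges in $A$ to $V_{>j}\setminus T$.

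Apply Lemma 2, and let $F$ be the set of edges for which the labeling pays. Each $j$-component of $A-F$ carries a single label $(S,T)$. Its vertices in $V_j$ lie in $S$ and its terminals lie in $T$, so it is good.

It remains to exhibit a labeling of cost at most $w(Y)+\mu(V_j)/L$. For every $j$-component $D$ of $A-Y$, every $u\in D\cap V_j$, and every other vertex $v\in(D\cap V_j)\cup T(D)$ that is not a partner of $u$, add to $Y$ a cut attaining $\lambda(u,v)$. Call the result $Y'$. Each $u$ accounts for at most $K+a$ cuts, of total weight at most $M_{j-1}/L\le\mu(u)/L$. So $w(Y')\le w(Y)+\mu(V_j)/L$.

Let $D'$ be a $j$-component of $A-Y'$. Every $(j-1)$-link in $A-Y'$ that starts in $D'\cap V_j$ ends at a partner of its first vertex, since it would otherwise have been cut. Hence, if $D'$ meets $V_j$, the pair $(D'\cap V_j,T(D'))$ is a label of the first kind, and we give it to all of $D'$. If $D'$ misses $V_j$, it lies in a $(j-1)$-component $C$ of $A$, and we give it the label $(\emptyset,T(C)\setminus V_j)$. This labeling pays only for edges of $Y'$. ∎

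Comparing every layer directly with the set $N_0$ of Theorem 1 would cost a factor $\ell$. The next lemma gives a better comparison, expressed in terms of the pieces that the algorithm itself produces.

Suppose that $A-F$ is $j$-tame. For a $j$-component $C$ of $A-F$, define
$$E(C)=\{\text{edges of }A-F\text{ with an end in }C\},\qquad b(C)=w(\{\text{edges of }F\text{ with an end in }C\}).$$
The sets $E(C)$ are pairwise disjoint, and $\sum_Cb(C)\le2w(F)$.

**Lemma 7.** *Let $F,N\subseteq E(A)$ be such that $A-F$ and $A-N$ are both $j$-tame. Put $\nu(C)=w(N\cap E(C))$. Then there is $Y\subseteq E(A)$ such that $A-Y$ is $j$-tame and*
$$w(Y)\le w(N\cap F)+\sum_C\min\{\nu(C),b(C)\},$$
*where $C$ ranges over the $j$-components of $A-F$.*

*Proof.* Call $C$ *sealed* if $\nu(C)>b(C)$. Let $Y$ consist of $N\cap F$, the edges of $F$ with an end in a sealed component, and the sets $N\cap E(C)$ for the unsealed components. The bound on $w(Y)$ is immediate.

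Let $D$ be a $j$-component of $A-Y$. Suppose first that it meets a sealed $C$. All surviving edges at $C$ belong to $A-F$, so $D\subseteq C$ and $T(D)\subseteq T(C)$. Thus $D$ is good.

Otherwise every surviving edge with an end in $D$ belongs to $F$, or to $E(C)$ for an unsealed $C$. In both cases it is not in $N$. So $D$ lies in a $j$-component of $A-N$, and its terminals are terminals of that component. Again $D$ is good. ∎

## 5 Main result: Decomposing a Noisy Minor-Free Graph

**Theorem 2.** *Let $\mathcal G$ be $a$-separable, let $\beta=2(a^2-a+1)$, and let $0<\epsilon<1$. There are a constant $k=k(\mathcal G,\epsilon)$ and a randomized algorithm that, given any edge-weighted graph $G$, returns an edge set $F$ and a tree decomposition of $G-F$ of width at most $k$, such that*
$$\mathsf E\,w(F)\le\beta\,d_{\mathcal G}(G)+\epsilon\,w(G).$$
*The expected running time is $f(\mathcal G,\epsilon)$ times a fixed polynomial in the input size. In particular, $\beta=6$ for planar graphs and for graphs on a fixed surface, and $\beta<2h^2$ for $K_h$-minor-free graphs with $h\ge3$.*

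**The algorithm.** Set $L=\lceil10\beta/\epsilon\rceil$ and compute the layering of Section 3. Let $G_0=G$. For $j=1,\dots,\ell$, do the following.

1. Apply Lemma 6 to $G_{j-1}$, obtaining $F_j$.
2. For each $j$-component $C$ of $G_{j-1}-F_j$, compute $b(C)$. For each pair $\{u,v\}\subseteq T(C)$, compute a minimum-weight set $X_C(u,v)\subseteq E(C)$ that meets every $u$–$v$ path of $G_{j-1}-F_j$ with nonempty interior contained in $C$.
3. Draw $U_j$ uniformly from $(0,1]$. Let $F'_j$ be the union of those sets $X_C(u,v)$ for which
$$U_j\cdot w(X_C(u,v))\le b(C).$$
4. Set $G_j=G_{j-1}-F_j-F_j'$.

The output is $F=\bigcup_j(F_j\cup F_j')$.

*Proof of Theorem 2.* By induction, $G_j$ is $i$-tame for all $i\le j$. Hence Lemma 6 applies in every round, and Lemma 3 gives the decomposition with $k=K+a-1$. Step 2 consists of ordinary minimum cut computations. The number $U_j$ is only compared with rationals, so its bits can be drawn as needed. This gives the running time.

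For the analysis we maintain sets $N_j\subseteq E(G_j)$ such that $G_j-N_j$ is tame. The set $N_0$ comes from Theorem 1. Fix a round $j$ and condition on the earlier rounds. Then $G_{j-1}$, $N_{j-1}$ and $F_j$ are determined, and we write $\mathsf E_j$ for expectation over $U_j$. For the $j$-components $C$ of $G_{j-1}-F_j$, put $\nu(C)=w(N_{j-1}\cap E(C))$, and let
$$s_j=w(N_{j-1}\cap F_j)+\sum_C\min\{\nu(C),b(C)\}.$$

*The cost of the round.* Lemmas 6 and 7 give
$$w(F_j)\le2s_j+2\mu(V_j)/L .$$
A cut of weight $x>0$ is selected in Step 3 with probability at most $b(C)/x$, so its expected cost is at most $b(C)$. Therefore
$$\mathsf E_j\,w(F_j')\le\binom a2\sum_Cb(C)\le a(a-1)\,w(F_j).$$
Combining the two bounds,
$$\mathsf E_j\,w(F_j\cup F_j')\le\beta\,\big(s_j+\mu(V_j)/L\big). \tag{2}$$

*The decrease of the noise.* Call $C$ *cleared* if $U_j\,\nu(C)\le b(C)$, and define
$$N_j=\big(N_{j-1}\cap E(G_j)\big)\setminus\bigcup_{C\text{ cleared}}E(C).$$
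If $\nu(C)>0$, then $C$ is cleared with probability $\min\{1,b(C)/\nu(C)\}$. The sets $E(C)$ are disjoint from one another and from $F_j$, so
$$w(N_{j-1})-\mathsf E_j\,w(N_j)\ge s_j . \tag{3}$$

*The invariant.* We apply Lemma 4 with $A=G_j-N_j$ and $B=G_{j-1}-N_{j-1}$. Only the condition on links needs checking. Take a $j$-link from $u$ to $v$ in $A$. It is either a single edge, or its interior lies in one $j$-component $C$ of $G_{j-1}-F_j$.

If it is a single edge, or if $C$ is not cleared, then none of its edges belongs to $N_{j-1}$. So it is a link in $B$.

Suppose that $C$ is cleared. The link survives in $G_j$, so $X_C(u,v)$ was not selected. Hence
$$U_j\,w(X_C(u,v))>b(C)\ge U_j\,\nu(C).$$
Thus $N_{j-1}\cap E(C)$ is lighter than the minimum cut $X_C(u,v)$, and it misses some $u$–$v$ path through $C$. That path is a $j$-link in $B$. Lemma 4 now shows that $G_j-N_j$ is tame.

*Summing over the rounds.* After taking expectations, (3) telescopes to $\sum_j\mathsf E\,s_j\le w(N_0)$. By (2) and Theorem 1,
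$$\mathsf E\,w(F)\le\beta\Big(w(N_0)+\frac{2w(G)}L\Big)\le\beta\,d_{\mathcal G}(G)+\frac{10\beta}{L}\,w(G)\le\beta\,d_{\mathcal G}(G)+\epsilon\,w(G).$$
The stated values of $\beta$ follow from $a=2$ and $a=h-2$. ∎

The bound can also be achieved with probability at least $1-\gamma$. Run the algorithm with $\epsilon/2$, and let $x$ be the resulting bound on $\mathsf E\,w(F)$. We may assume $x\le w(G)$. By Markov's inequality, one run exceeds $x+\epsilon w(G)/2$ with probability at most $1/(1+\epsilon/2)$. So it suffices to keep the lightest output of $O(\epsilon^{-1}\log(1/\gamma))$ runs.

## 6 Robust Approximation Schemes

In this section $\mathcal G$ is either the class of planar graphs, with $\beta=6$, or the class of $K_h$-minor-free graphs, with $\beta=2h^2$. All guarantees hold in expectation. Once the class, and in Corollary 1 the arity and domain size, are fixed, the expected running times are $f(\epsilon)$ times a fixed polynomial.

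**Constraint satisfaction.** An instance of Max-CSP has variables over a domain of size $q$ and constraints on at most $r$ variables each. A constraint has a positive integer weight and a payoff table with values in $[0,1]$. The goal is to maximize the weighted sum of the payoffs. Let $W$ be the total weight and OPT the optimum.

**Corollary 1.**

*(i) Suppose that $r=2$ and that removing constraints of total weight at most $\delta W$ leaves a constraint graph in $\mathcal G$. Then one can find an assignment of value at least $\mathrm{OPT}-(\beta\delta+\epsilon)W$.*

*(ii) For any fixed $r$, suppose that such a removal leaves a variable-constraint incidence graph in $\mathcal G$. Then one can find an assignment of value at least $\mathrm{OPT}-(r\beta\delta+\epsilon)W$.*

*Proof.* For (i), give each edge the total weight of the constraints on its two ends. Apply Theorem 2, discard the constraints on $F$, and solve the rest exactly by dynamic programming. The loss is at most $w(F)$.

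For (ii), give each incidence edge the weight of its constraint. This graph has total weight at most $rW$ and distance at most $r\delta W$ from $\mathcal G$. Apply Theorem 2 with $\epsilon/r$, and discard every constraint incident with $F$. The discarded constraints weigh at most $w(F)$. Replacing each remaining constraint by its variables, in every bag containing it, gives a tree decomposition on the variables with bags of size at most $r(k+1)$. Solve this instance exactly. ∎

For Max Cut and Max $r$-SAT we have $\mathrm{OPT}\ge W/2$, so the corollary gives approximation ratio $1-O(\delta)-\epsilon$.

Part (i) uses only Theorem 2, so it holds for every $a$-separable class. By Lemma 5, it constructs solutions, without being given a decomposition, on every fractionally tree-width-fragile class that excludes a fixed subdivision.

**Why the loss must be linear:** Håstad [11] showed that, for every $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\eta$ fraction of the clauses can be satisfied. Fix $\delta>0$, and pad such a formula with variable-disjoint clauses until the original clauses form a $\delta$ fraction, up to rounding. The padding has a planar incidence graph. It is therefore NP-hard even to estimate OPT within $\delta W/10$ on the instances of Corollary 1(ii).

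**Independent sets and vertex covers.** Let $G$ have positive integer vertex weights $\omega$. Write $\alpha$ for the maximum weight of an independent set and $\tau$ for the minimum weight of a vertex cover. Give the edge $uv$ the weight $\min\{\omega(u),\omega(v)\}$, and let $d=d_{\mathcal G}(G)$. For unit weights, $d$ is the number of noisy edges, as in [15].

**Corollary 2.** *One can find an independent set of weight at least $(1-\epsilon)\alpha-(\beta+\epsilon)d$, and a vertex cover of weight at most $(1+\epsilon)\tau+(\beta+\epsilon)d$.*

*Proof.* The graphs of $\mathcal G$ are $D$-degenerate for a constant $D$ [14]. Orienting the noise-free edges with out-degree at most $D$ shows that $w(G)\le D\omega(V)+d$.

Apply Theorem 2 with $\epsilon'=\epsilon/(D+1)^2$. Remove a lighter end of each edge of $F$, and find a maximum-weight independent set of the remaining graph by dynamic programming. Its expected weight is at least
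$$\alpha-\beta d-\epsilon'\big(D\omega(V)+d\big). \tag{4}$$
The noise-free graph is $(D+1)$-colourable. Taking its heaviest colour class and removing a lighter end of every noisy edge shows that $\omega(V)\le(D+1)(\alpha+d)$. Substituting this into (4) proves the first claim.

For the second claim we use the theorem of Nemhauser and Trotter [17]. It finds, in polynomial time, disjoint vertex sets $S$ and $V'$ with these properties: $S$ together with any cover of $G[V']$ covers $G$; the optimum $\tau'$ of $G[V']$ satisfies $\tau=\omega(S)+\tau'$; and $\omega(V')\le2\tau'$. Run the algorithm above on $G[V']$, whose distance from $\mathcal G$ is at most $d$. Take the complement of its output in $V'$ and add $S$. By (4), the expected excess over $\tau$ is at most $\beta d+\epsilon'(2D\tau+d)\le\epsilon\tau+(\beta+\epsilon)d$. ∎

**Planarization.** Finally, we return to the problem that [15] identified as the obstacle to robust decomposition.

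**Corollary 3.** *One can find an edge set $F^*$ with $G-F^*\in\mathcal G$ and $\mathsf E\,w(F^*)\le(\beta+1)\,d_{\mathcal G}(G)+\epsilon\,w(G)$. For planar graphs the coefficient is 7.*

*Proof.* Compute $F$ by Theorem 2. Membership in $\mathcal G$ is defined by finitely many excluded minors, so it is expressible in monadic second-order logic. A minimum-weight edge set whose deletion puts $G-F$ in $\mathcal G$ can therefore be found exactly from the tree decomposition [1]. It weighs at most $d_{\mathcal G}(G)$. Add it to $F$. ∎

## 7 Discussion

In [15], linear programming was robust because it did not need to find the decomposition. Theorem 2 shows that, for edge noise and a fixed excluded minor, the decomposition can be found at a constant-factor increase in the dependence on the noise. The algorithm never identifies the noisy edges and need not know their weight. It only ensures that each payment is matched, in expectation, by noise that no longer matters.

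Several questions remain. One can take $t=O_h(L)$ in (P1) [6], which gives $k=2^{O_h(\epsilon^{-1}\log(2/\epsilon))}$. The running time of Theorem 2 is then doubly exponential in $\epsilon^{-1}\log(2/\epsilon)$, and it would be good to reduce this. We also do not know whether the coefficient $\beta$ must grow with $h$. Lastly, our theorem does not cover noise that is measured by the weight of corrupted vertices rather than of corrupted edges.
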